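\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\tr{\mathop{\rm tr}}
\def\qed{\hfill$\Box$\vskip 5pt}

\begin{document}

\title{Worst-case level of the $Z$-process method when the information depends on the score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $Z$-process test for a change point is usually calibrated as if the Fisher information were independent of the noise in the score. We ask what its level can be when only the total information is fixed in advance, while the way it accumulates may depend on the data. The $Z$-estimator is then still asymptotically normal, and for one parameter the test keeps its usual limit law. For $d\ge2$ parameters the test is no longer valid, and we find the exact worst case in two regimes. For fixed $d$ and small levels, the nominal level is multiplied by $\kappa^{(d-1)/2}$, where $\kappa=\max_{0\le s\le1}s/(1-4s^2+4s^3)\approx1.72$. For a fixed level and large $d$, the smallest valid critical value is asymptotic to $c_*d$, with an explicit constant $c_*\approx0.4917$, instead of $d/4$. Both constants are approached in Gaussian regression by designs with finitely many stages.
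\end{abstract}

\section{Introduction}

This paper treats one question about the $Z$-process method in two asymptotic regimes. We state the question, outline the two themes, and then fix the notation and an example.

Let $\dot{\mathbb L}_n(u,\theta)$, $\theta\in\mathbb R^d$, be the score computed from the first fraction $u$ of the data. Let $\widehat\theta_n$ solve $\dot{\mathbb L}_n(1,\theta)=0$, and let $\widehat J_n$ estimate the total information. Horv\'ath and Parzen (1994) reject the constancy of $\theta$ for large values of
\[
{\cal T}_n=\sup_{u\in[0,1]}\dot{\mathbb L}_n(u,\widehat\theta_n)^\top\widehat J_n^{-1}\dot{\mathbb L}_n(u,\widehat\theta_n).
\]
If the information grows linearly in $u$, the null limit is $\sup_u\|B^\circ_u\|^2$ for a standard $d$-dimensional Brownian bridge $B^\circ$. Its law was found by Kiefer (1959).

Negri and Nishiyama (2012) extended the method to an information process $u\leadsto V_u$ which is random and inhomogeneous in time. Their Theorem 3.2 expressly allows $V$ to depend on the driving Brownian motion, but for non-linear $V$ they obtain critical values only under independence. The simulation methods of Lin, Wei and Ying (1993) and Hansen (2000) also hold the information fixed. We ask how much the dependence can cost.

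Suppose that the normalized score and information converge jointly to a continuous local martingale $M$ and its quadratic variation $V=\langle M\rangle$. The Taylor expansion in the proof of that theorem gives $M_u-V_uV_1^{-1}M_1$ as the limit of the $Z$-process. (Negri and Nishiyama write the limit score as $(u^{-1}V_u)^{1/2}B_u$ and use the weight $uV_u^{-1}$. Both agree with our formulation when $V$ is linear.)

If $V_1$ is unrestricted, no critical value $x$ is valid. Indeed, run a scalar Brownian motion until the almost surely finite first time $t\ge1$ at which $|W_{t/2}-W_t/2|\ge\sqrt{2xt}$; then the test rejects. The standard way to exclude this is the stability condition of Lai and Wei (1982), under which $V_1$ is non-random. We assume it and normalize $V_1=I$.

Thus let ${\cal M}_d$ be the class of continuous $\mathbb R^d$-valued martingales on $[0,1]$, on arbitrary filtered spaces, with $M_0=0$ and $V_1=I$. Put
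\[
Z_u=M_u-V_uM_1,\qquad {\cal T}=\sup_{u\in[0,1]}\|Z_u\|^2,
\]
\[
\bar\pi_d(x)=\sup_{M\in{\cal M}_d}P({\cal T}>x),\qquad \pi_d(x)=P\Big(\sup_u\|B^\circ_u\|^2>x\Big).
\]
Let $\bar x_d(\alpha)$ and $x_d(\alpha)$ be the smallest $x$ with $\bar\pi_d(x)\le\alpha$ and $\pi_d(x)\le\alpha$, respectively.

For every $M\in{\cal M}_d$, the limit $M_1$ of the normalized $Z$-estimator is exactly $N(0,I)$. Also $\bar\pi_1=\pi_1$, by the Dambis--Dubins--Schwarz theorem. One might therefore expect the dependence to be harmless. It is not when $d\ge2$.

\subsection{Theme I: Fixed dimension and small levels}

We prove in Section 2 that
\[
\frac{\bar\pi_d(x)}{\pi_d(x)}\to\kappa^{(d-1)/2}\quad(x\to\infty),\qquad
\kappa=\max_{0\le s\le1}\frac{s}{1-4s^2(1-s)}\approx1.72 .
\]
The factor is about $1.31$, $2.96$ and $11.5$ for $d=2$, $5$ and $10$. At small levels, adding $\frac14(d-1)\log\kappa\approx0.136(d-1)$ to Kiefer's critical value is exactly the correction that is needed.

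The main difficulty is that $Z$ is not adapted. Conditioning on $M_1$ makes it a semimartingale, as in Jacod (1985), but loses the fact that $V$ was chosen without knowing $M_1$. We therefore condition only to bound the crossing probability by a time integral, and evaluate that integral in the original filtration. The evaluation uses a mixture of exponential martingales. This device goes back to Robbins and Siegmund (1970) and was applied to tail approximations by Siegmund and Yakir (2000).

\subsection{Theme II: Large dimension and a fixed level}

We prove in Section 3 that $\bar x_d(\alpha)/d\to c_*\approx0.4917$, with a bound valid for every $d$. Any calibration which treats the observed $V$ as non-random gives a critical value of at most $(1/4+o(1))d$. Its worst-case level therefore tends to one.

The closest earlier work concerns estimation with adaptive covariates. Lai and Wei (1982) found a logarithmic loss for least squares, and Abbasi-Yadkori, P\'al and Szepesv\'ari (2011) gave a log-determinant bound. Lower bounds are due to Khamaru et al.\ (2021), Lattimore (2023) and Chen et al.\ (2026). The last of these collects new information orthogonally to the current estimate, an idea which we also use. These losses concern the terminal estimator, and they disappear when $V_1$ is non-random. To our knowledge, the loss for the $Z$-process has not been studied. Both of our constants are asymptotic; we do not determine $\bar\pi_d(x)$ at a given $x$ and $d\ge2$.

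\subsection{Notations and example}

The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the order of symmetric matrices. Functions of a symmetric matrix are defined spectrally. We often omit the time index. Three standard facts about $M\in{\cal M}_d$ will be used.

[F1] After a time change, which leaves ${\cal T}$ unchanged, we may assume that $dV_u=a_u\,du$ with $\tr a_u=d$.

[F2] Given ${\cal F}_u$, the law of $M_1$ is $N(M_u,I-V_u)$, because $\exp(i\xi^\top M+\frac12\xi^\top V\xi)$ is a bounded martingale. Hence $Z_u$ is conditionally $N((I-V_u)M_u,\,V_u^2(I-V_u))$.

[F3] The process ${\cal E}^\xi=\exp(\xi^\top M-\frac12\xi^\top V\xi)$ is a martingale. Under $dP_\xi={\cal E}^\xi_1dP$, the process $M-V\xi$ is a martingale with quadratic variation $V$.

A {\em staged martingale} is specified by matrices $0=V^{(0)}\preceq\cdots\preceq V^{(k)}=I$. On the $j$-th of $k$ equal time intervals we put $dM=\sqrt k\,(V^{(j)}-V^{(j-1)})^{1/2}dW$. We write $M^{(j)}=M_{j/k}$, and $V^{(j)}$ may be any function of $M^{(1)},\dots,M^{(j-1)}$. Such a martingale belongs to ${\cal M}_d$.

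\vskip 10pt
{\em Example: Regression with an adaptive design.} We observe $y_k=z_k^\top\theta+\varepsilon_k$, $k=1,\dots,n$. The covariate $z_k$ is determined by the past, and $\varepsilon_k$ is $N(0,1)$ and independent of the past. The matrix $J=\sum_kz_kz_k^\top$ is non-random and positive definite. This covers a fixed set of experiments run in a data-dependent order. We return to it in Section 4.

\section{Fixed dimension and small levels}

Put
\[
D(s)=1-4s^2(1-s),\qquad \kappa=\max_{0\le s\le1}\frac s{D(s)},\qquad C_d=\frac{2^{(d+1)/2}\sqrt\pi}{\Gamma(d/2)}.
\]
Note that $11/27\le D\le1$ on $[0,1]$ and $D(1/2)=1/2$. The tail of Kiefer's law is known to satisfy
\begin{equation}\label{kiefer}
\pi_d(r^2)\sim C_dr^{d-1}e^{-2r^2}\qquad(r\to\infty);
\end{equation}
see Gruet and Shi (1996) and Pitman and Yor (1999).

\begin{theorem}\label{fixed}
For every $d\ge1$,
\[
\lim_{x\to\infty}\frac{\bar\pi_d(x)}{\pi_d(x)}=\kappa^{(d-1)/2}.
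\]
Consequently, $\bar x_d(\alpha)=x_d(\alpha)+\frac14(d-1)\log\kappa+o(1)$ as $\alpha\to0$.
\end{theorem}

{\bf Remark.} The maximum defining $\kappa$ is attained at the real root $b\approx0.733$ of $8b^3=4b^2+1$. The nearly least favourable design below does not depend on $x$, and it consults the data only twice. It holds back information along the current estimate and raises it to about $b$ in all other directions.

The following lemma is needed for the lower bound.

\begin{lemma}\label{cross}
Fix $s_1\in(0,1/2)$. Let $X$ be a Brownian motion on $[s_0,1]$ with $X_{s_0}=y$. If $r\to\infty$, $0\le s_0\le s_1$ and $y=2rs_0+O(1)$, then
\[
P\Big(\sup_{s_1\le s\le1}(X_s-sX_1)>r\Big)\ge(1-o(1))\exp(-2r^2+2ry-2r^2s_0).
\]
\end{lemma}

{\it Proof.} Given $X_{s_1}$ and $X_1$, the process $X_s-sX_1$ is a Brownian bridge on $[s_1,1]$ from $Y=X_{s_1}-s_1X_1$ to $0$. If $Y<r$, it exceeds $r$ with probability $p=\exp\{-2r(r-Y)/(1-s_1)\}$. The variable $Y$ is normal with mean $(1-s_1)y$ and variance $(1-s_1)^2(s_1-s_0)+s_1^2(1-s_1)$. So $E[p]$ equals the exponential in the statement. Under the law tilted by $p$, the variance of $Y$ is unchanged and its mean is $2rs_1+O(1)$. Thus the tilted probability of $\{Y<r\}$ tends to one. \qed

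{\it Proof of Theorem \ref{fixed}: lower bound.} We may assume that $d\ge2$. Fix $b\in(1/2,1)$ and $\delta\in(0,1/4)$ with $b'=b+\delta<1$. Put
\[
V^{(1)}=\tfrac14I,\qquad V^{(2)}=\tfrac14ee^\top+b(I-ee^\top),\qquad e=M^{(1)}/\|M^{(1)}\|.
\]
Let $\nu$ be the unit vector along $(V^{(2)})^{-1}M^{(2)}$. If $\|\nu-e\|\le\delta$, put
\[
V^{(3)}=(\tfrac14+\delta)\nu\nu^\top+b'(I-\nu\nu^\top),\quad V^{(4)}=\nu\nu^\top+b'(I-\nu\nu^\top),\quad V^{(5)}=I.
\]
Then $V^{(3)}\succeq V^{(2)}$, because $ee^\top-\nu\nu^\top$ has operator norm at most $\delta$. If $\|\nu-e\|>\delta$, put $V^{(3)}=V^{(4)}=V^{(5)}=I$.

Write $M^{(2)}=\frac12\rho e+v$ with $v\perp e$. Then $\rho^2\sim\chi^2_d$ and $\|v\|^2\sim(b-\frac14)\chi^2_{d-1}$ are independent, and $(V^{(2)})^{-1}M^{(2)}=2\rho e+v/b$. Put
\[
Q=(M^{(2)})^\top(V^{(2)})^{-1}M^{(2)}=\rho^2+\|v\|^2/b,\qquad s_0=\nu^\top V^{(2)}\nu .
\]
The choice of $\nu$ gives $\nu^\top M^{(2)}=\sqrt{s_0Q}$.

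Condition on the first two stages, and suppose that $\|\nu-e\|\le\delta$. In the clock $\nu^\top V\nu$, the process $\nu^\top M$ is a Brownian motion $X$ started from $\sqrt{s_0Q}$ at time $s_0$. During stage 4 we have $\nu^\top Z=X_s-sX_1$ with $s\in[\frac14+\delta,1]$. The component of $Z$ orthogonal to $\nu$ is constant during that stage, and equals
\[
(1-b')(I-\nu\nu^\top)M^{(3)}-b'(M^{(5)}-M^{(4)}).
\]
The last increment is independent of stages 3 and 4. By Anderson's inequality, ${\cal T}$ is therefore stochastically larger than
\[
\sup_{\frac14+\delta\le s\le1}(X_s-sX_1)^2+b'^2(1-b')\zeta,
\]
where $\zeta\sim\chi^2_{d-1}$ is independent.

Fix $t$, $\|v\|$ and $\zeta$, put $\rho=r+t$, and let $r\to\infty$. Then $\|\nu-e\|=O(1/r)$, $s_0=\frac14+O(r^{-2})$ and $\sqrt Q=r+t+O(1/r)$. Apply Lemma \ref{cross} at the level $r'=\{r^2-b'^2(1-b')\zeta\}^{1/2}$. The conditional probability that the last display exceeds $r^2$ is at least
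\begin{align*}
&\exp\{-2r'^2+\tfrac12Q-\tfrac12(\sqrt Q-2r'\sqrt{s_0})^2+o(1)\}\\
&\qquad=\exp\Big\{-2r^2+2b'^2(1-b')\zeta+\frac{\rho^2}2+\frac{\|v\|^2}{2b}-\frac{t^2}2+o(1)\Big\}.
\end{align*}
The density of $\rho$ is $2^{1-d/2}\rho^{d-1}e^{-\rho^2/2}/\Gamma(d/2)$. Moreover,
\[
E[e^{\|v\|^2/(2b)}]=(4b)^{(d-1)/2},\qquad E[e^{2b'^2(1-b')\zeta}]=D(b')^{-(d-1)/2}.
\]
Fatou's lemma gives
\[
\liminf_{r\to\infty}\frac{P({\cal T}>r^2)}{C_dr^{d-1}e^{-2r^2}}\ge\Big(\frac b{D(b+\delta)}\Big)^{(d-1)/2}.
\]
Let $\delta\to0$, maximize over $b$, and use (\ref{kiefer}). \qed

{\it Proof of Theorem \ref{fixed}: upper bound.} Fix $K>0$ and $\lambda\in(0,1)$, and put $\ell=\log r$. The constants $c,C$ and all $O$ and $o$ terms may depend on $d,K,\lambda$, but are uniform over ${\cal M}_d$. We assume [F1].

\vskip 5pt
{\em Step 1: Keeping $V$ away from $I$.} Let $\epsilon=r^{-6}$, and let $\zeta\sim N(0,I)$ be independent of ${\cal F}_1$. Put
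\[
M'=\sqrt{1-\epsilon}\,M,\quad V'=(1-\epsilon)V,\quad m=M'_1+\sqrt\epsilon\,\zeta,\quad Z'=M'-V'm.
\]
Then $\|Z'-\sqrt{1-\epsilon}\,Z\|\le\epsilon\|M_1\|+\sqrt\epsilon\,\|\zeta\|$. Outside an event of probability $o(e^{-2r^2})$, both $\|M_1\|$ and $\|\zeta\|$ are at most $3r$. For large $r$, the inequality $\sqrt{\cal T}>r+7r^{-2}$ then implies $\sup\|Z'\|\ge r$. This change of level does not affect (\ref{kiefer}), so it suffices to bound $P(\sup\|Z'\|\ge r)$.

We drop the primes. Now $V_1=(1-\epsilon)I$ and $\tr a\le d$. Facts [F2] and [F3] remain true, with $m$ in place of $M_1$ in [F2]. Also
\begin{equation}\label{logdet}
\int_0^1\tr\{(I-V)^{-1}a\}\,du=-\log\det(I-V_1)=6d\ell .
\end{equation}

{\em Step 2: Reduction to a time integral.} Let $p_u(y)$ be the $N(M_u,I-V_u)$ density at $y$. It is a bounded positive martingale with $dp=p\,(y-M)^\top(I-V)^{-1}dM$, and $p_1(y)/p_0(y)$ is the density of $P(\cdot\,|\,m=y)$ on ${\cal F}_1$. By Girsanov's theorem, conditionally on $m$,
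\[
dZ=-a(I-V)^{-1}Z\,du+dN,
\]
where $N$ is a martingale with $\langle N\rangle=V$. Put $Y(z)=(I-V)^{-1}(I-2V)z$, so that $(I-V)^{-1}z=2z-Y(z)$.

Choose a $C^1$ function $\psi$ supported in $[-K-1,1]$, which increases to $1$ on $[-K-1,-K]$, equals $1$ on $[-K,0]$, and decreases on $[0,1]$. Put
\[
G(v)=\int_{-\infty}^v2e^{2t}\psi(t)\,dt,\qquad h=\max(-\psi',0).
\]
Then $G(0)\ge1-e^{-2K}$, $G''-2G'=2e^{2v}\psi'$ and $\int h=1$. By It\^o's formula, the drift of $G(\|Z\|^2-r^2)$ is
\[
2(G''-2G')\,Z^\top aZ+G'\{2Z^\top aY(Z)+\tr a\}\ \ge\ -e^{2\|Z\|^2-2r^2}H_u(Z),
\]
where
\[
H_u(z)=4h(\|z\|^2-r^2)\,z^\top az+4\psi(\|z\|^2-r^2)\,|z^\top aY(z)|.
\]
The stochastic integral in this formula has a bounded integrand. Apply the formula between the first time at which $\|Z\|=r$ and time $1$, and take expectations. Since $Z_1\sim N(0,\epsilon(1-\epsilon)I)$, the terminal term is $o(e^{-2r^2})$. We obtain
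\begin{equation}\label{rice}
(1-e^{-2K})P(\sup\|Z\|\ge r)\le e^{-2r^2}\{{\cal I}+o(1)\},\quad
{\cal I}=\int_0^1E[e^{2\|Z_u\|^2}H_u(Z_u)]\,du .
\end{equation}

{\em Step 3: An exact formula for ${\cal I}$.} Write $D=D(V)$ and $\gamma=(I-2V)M$. Let $\eta\sim N(0,I)$ be an auxiliary vector, and put
\begin{equation}\label{tilde}
\widetilde Z=D^{-1}(I-V)M+S\eta=M-VD^{-1}(I-2V)\gamma+S\eta,
\end{equation}
where $S=V(I-V)^{1/2}D^{-1/2}$. The second equality uses $1-s=D(s)-s(1-2s)^2$. By [F2] and completion of the square,
\[
E[e^{2\|Z_u\|^2}H_u(Z_u)\,|\,{\cal F}_u]=(\det D)^{-1/2}e^{2M^\top(I-V)^2D^{-1}M}E_\eta[H_u(\widetilde Z)].
\]
A second Gaussian integration gives
\[
\int_{\mathbb R^d}{\cal E}_u^\xi\,e^{-\frac\lambda2\|\xi-2M\|^2}d\xi
=\frac{(2\pi)^{d/2}}{\det(V+\lambda I)^{1/2}}\,e^{2M^\top(I-V)M+\frac12\gamma^\top(V+\lambda I)^{-1}\gamma}.
\]
Multiply the first identity by the ratio of the two sides of the second, and use [F3]. The result is
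\begin{equation}\label{exact}
{\cal I}=(2\pi)^{-d/2}\int_{\mathbb R^d}d\xi\;E_\xi\int_0^1\Delta\,
e^{-\frac12\gamma^\top g(V)\gamma-\frac\lambda2\|\xi-2M\|^2}E_\eta[H_u(\widetilde Z)]\,du,
\end{equation}
where
\[
\Delta=\Big\{\frac{\det(V+\lambda I)}{\det D}\Big\}^{1/2},\qquad
g(s)=\frac1{s+\lambda}+\frac{4s(1-s)}{D(s)}\ge\frac12 .
\]

{\em Step 4: Localization.} Put $B=\|\gamma\|+\|\xi-2M\|+\|\eta\|$. We have $\Delta\le C$ and $H_u\le Cr^8$. If $H_u(\widetilde Z)\ne0$, then $\|\widetilde Z\|=r+O(1/r)$, and (\ref{tilde}) gives $|\|\xi\|-2r|\le C(1+B)$. Each of the three terms of $B$ carries a Gaussian weight in (\ref{exact}). So the contribution of $\{B>\ell\}$ is at most
\[
Cr^8\int\exp\{-c\ell^2-c(\|\xi\|-2r)^2\}\,d\xi=o(1).
\]
Put $\nu=\xi/\|\xi\|$ and $\sigma_u=\nu^\top V_u\nu$. We may now restrict (\ref{exact}) to the region
\begin{equation}\label{region}
|\|\xi\|-2r|\le C\ell,\quad\|M-r\nu\|\le C\ell,\quad\|\gamma\|\le\ell,\quad\|\eta\|\le\ell .
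\end{equation}
There $\|\widetilde Z-r\nu\|\le C\ell$. Also $r(I-2V)\nu=\gamma-(I-2V)(M-r\nu)$ has norm $O(\ell)$. Hence, for any fixed function $f$ which is bounded on $[0,1]$ and differentiable at $1/2$,
\begin{equation}\label{eigen}
\|f(V)\nu-f(\tfrac12)\nu\|=O(\ell/r).
\end{equation}

{\em Step 5: Four estimates on the region (\ref{region}).}

(a) One eigenvalue of $V$ is $\frac12+O(\ell/r)$. With $\kappa_\lambda=\max_{[0,1]}(s+\lambda)/D(s)$, it follows that
\[
\Delta\le(1+o(1))(1+2\lambda)^{1/2}\kappa_\lambda^{(d-1)/2}.
\]

(b) We have $\nu^\top\gamma=r(1-2\sigma)+O(\ell^2/r)$ and $|1-2\sigma|\le C\ell/r$. By the Cauchy--Schwarz inequality and (\ref{eigen}),
\[
\gamma^\top g(V)\gamma\ge\frac{(\nu^\top\gamma)^2}{\nu^\top g(V)^{-1}\nu}=g(\tfrac12)\,r^2(1-2\sigma)^2+o(1).
\]

(c) By (\ref{tilde}), $Y(\widetilde Z)=D^{-1}\gamma+(I-V)^{-1/2}(I-2V)VD^{-1/2}\eta$. So $\|(I-V)^{1/2}Y\|\le C\ell$, and therefore $Y^\top aY\le C\ell^2\tr\{(I-V)^{-1}a\}$. We also have
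\[
|\widetilde Z^\top aY|\le r^{-1/2}\widetilde Z^\top a\widetilde Z+r^{1/2}Y^\top aY,\qquad
\widetilde Z^\top a\widetilde Z\le(1+r^{-1/2})r^2\nu^\top a\nu+Cr^{1/2}\ell^2\tr a .
\]
Let $\bar h$ be the indicator of $[-K-1,1]$, and evaluate $h$ and $\bar h$ at $\|\widetilde Z\|^2-r^2$. Then
\[
H_u(\widetilde Z)\le(4h+Cr^{-1/2}\bar h)\,r^2\nu^\top a\nu+Cr^{1/2}\ell^2\,\bar h\,\tr\{(I-V)^{-1}a\}.
\]

(d) Let $\varphi$ be the standard normal density. For $f=h$ and $f=\bar h$, we claim that
\[
E_\eta[f(\|\widetilde Z\|^2-r^2);\,\|\eta\|\le\ell]\le\frac{1+o(1)}r\,\varphi(2(r-\nu^\top M))\int f .
\]
By (\ref{eigen}), $\|S\nu\|=\frac12+O(\ell/r)$. Write $\eta=tS\nu/\|S\nu\|+\eta'$ with $\eta'\perp S\nu$, and fix $\eta'$. On the interval of $t$ where $\|\eta\|\le\ell$,
\[
\frac{\partial}{\partial t}\|\widetilde Z\|^2=2r\|S\nu\|+O(\ell)=r+O(\ell).
\]
Where $f\ne0$, we have $\|\widetilde Z\|^2=r^2+O(1)$ and $\|\widetilde Z-r\nu\|^2=O(\ell^2)$, so that $\nu^\top\widetilde Z=r+O(\ell^2/r)$. On the other hand, (\ref{tilde}) and (\ref{eigen}) give $\nu^\top\widetilde Z=\nu^\top M+\|S\nu\|t+O(\ell^2/r)$. Thus $t=2(r-\nu^\top M)+O(\ell^2/r)$, and $\varphi(t)=(1+o(1))\varphi(2(r-\nu^\top M))$. The change of variable $t\mapsto\|\widetilde Z\|^2$ proves the claim.

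\vskip 5pt
{\em Step 6: Integration.} The set of $\xi$ in (\ref{region}) has volume $O(r^{d-1}\ell)$. By (d) and (\ref{logdet}), the last term in (c) contributes $O(r^{d-3/2}\ell^4)$ to (\ref{exact}).

In the remaining term we have $\nu^\top a\nu\,du=d\sigma_u$. Under $P_\xi$, [F3] and the Dambis--Dubins--Schwarz theorem give $\nu^\top M_u=\|\xi\|\sigma_u+W_{\sigma_u}$ for a Brownian motion $W$. We bound $e^{-\frac\lambda2\|\xi-2M\|^2}$ by one and use (a), (b) and (d). This yields
\[
{\cal I}\le(1+o(1))(2\pi)^{-d/2}(1+2\lambda)^{1/2}\kappa_\lambda^{(d-1)/2}\,4r\,{\cal J}+o(r^{d-1}),
\]
where
\[
{\cal J}=\int_{|1-2s|\le C\ell/r}e^{-\frac12g(\frac12)r^2(1-2s)^2}\int_{|\|\xi\|-2r|\le C\ell}E[\varphi(2(r-\|\xi\|s-W_s))]\,d\xi\,ds .
\]
The expectation no longer depends on the martingale $M$. Since $\int\varphi(2(r-\rho s-w))\,d\rho=1/(2s)=1+o(1)$, polar coordinates give
\[
{\cal J}\le(1+o(1))\,\frac{2\pi^{d/2}}{\Gamma(d/2)}(2r)^{d-1}\cdot\frac1{2r}\sqrt{\frac{2\pi}{g(1/2)}}.
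\]
Together with (\ref{kiefer}) and (\ref{rice}), this shows that
\[
\limsup_{x\to\infty}\frac{\bar\pi_d(x)}{\pi_d(x)}\le\frac{(1+2\lambda)^{1/2}}{1-e^{-2K}}\cdot\frac2{\sqrt{g(1/2)}}\,\kappa_\lambda^{(d-1)/2}.
\]
Let $K\to\infty$ and $\lambda\to0$, so that $g(1/2)\to4$ and $\kappa_\lambda\to\kappa$. This proves the upper bound. The claim about critical values follows because $\pi_d(x+t)/\pi_d(x)\to e^{-2t}$ by (\ref{kiefer}). \qed

\section{Large dimension and a fixed level}

Put
\[
\Psi(\lambda,b)=\frac{(1+\lambda)^2}4\Big\{(1+\lambda)\log\Big(1+\frac b\lambda\Big)-b\Big\}+b^2(1-b),\qquad
c_*=\min_{0<\lambda\le1}\max_{0\le b\le1}\Psi(\lambda,b).
\]
Numerically, $c_*\approx0.4917$, attained at $\lambda\approx0.58$ and $b\approx0.73$.

\begin{theorem}\label{large}
(i) For every $d\ge1$, $M\in{\cal M}_d$ and $x>0$,
\[
P\big(\sqrt{\cal T}>\sqrt{c_*d}+6\sqrt x\big)\le7d^2e^{-x}.
\]
If the whole process $V$ is non-random, the same holds with $1/4$ in place of $c_*$.

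(ii) For every $c<c_*$ there are staged martingales in ${\cal M}_d$, with a number of stages not depending on $d$, such that $P({\cal T}>cd)\to1$ as $d\to\infty$.

Consequently, $\bar x_d(\alpha)/d\to c_*$ for every $\alpha\in(0,1)$.
\end{theorem}

{\bf Remark.} The second claim in (i) is uniform over non-random $V$. It therefore bounds both Kiefer's critical value and any critical value simulated with the observed $V$ held fixed. Under the designs in (ii) with $c>1/4$, all such tests reject a true hypothesis with probability tending to one.

\vskip 10pt
{\it Proof.} We first locate the optimal parameters. Put
\[
k_\lambda=\frac{(1+\lambda)^2}4,\qquad J_i=\int_0^b\frac{1-s}{(s+\lambda)^i}\,ds\quad(i=1,2),
\]
so that $\Psi=k_\lambda J_1+b^2(1-b)$. The derivative $\partial_b\Psi=k_\lambda(1-b)/(b+\lambda)+2b-3b^2$ is positive on $[0,2/3]$ and decreases strictly to $-1$ on $[2/3,1]$. Hence the maximizer in $b$ is unique and lies in $(2/3,1)$. It follows that $\max_b\Psi$ is differentiable in $\lambda$, with derivative
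\[
\tfrac14(1+\lambda)\{2J_1-(1+\lambda)J_2\}
\]
evaluated at the maximizer. This is positive at $\lambda=1$, while $\max_b\Psi\to\infty$ as $\lambda\to0$. So the minimum is attained at some $\lambda\in(0,1)$. We fix this $\lambda$ and its maximizer $b$. They satisfy
\begin{equation}\label{saddle}
2J_1=(1+\lambda)J_2,\qquad k_\lambda J_1+b^2(1-b)=c_* .
\end{equation}
Since $(1-s)(s+\lambda)\le k_\lambda$, we also have
\begin{equation}\label{major}
(1-s)^2\le k_\lambda\frac{1-s}{s+\lambda}=k_\lambda\Big(\frac{1+\lambda}{s+\lambda}-1\Big),\qquad0\le s\le1.
\end{equation}
In particular, $c_*\ge\int_0^1(1-s)^2ds>1/4$.

\vskip 5pt
Let us prove (i), assuming [F1]. Put
\[
X=M^\top(V+\lambda I)^{-1}M-\log\det(I+V/\lambda),\qquad X'=\tr V-\|M\|^2.
\]
By [F2] and (\ref{major}),
\begin{align*}
\mu_u^2:=E[\|Z_u\|^2\,|\,{\cal F}_u]&=M^\top(I-V)^2M+\tr\{V^2(I-V)\}\\
&\le\tr\Psi(\lambda,V)+k_\lambda\{(1+\lambda)X+X'\},
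\end{align*}
and $\tr\Psi(\lambda,V)\le c_*d$.

The process $e^{X/2}$ is the mixture of the ${\cal E}^\xi$ over $\xi\sim N(0,\lambda^{-1}I)$. Thus $P(\sup X>2x)\le e^{-x}$. Next, $X'_u=E[d-\|M_1\|^2\,|\,{\cal F}_u]$, and $E[e^{t(d-\chi^2_d)}]\le e^{dt^2}$ for $t>0$. Doob's inequality gives $P(\sup X'>2\sqrt{dx})\le e^{-x}$. So, with probability at least $1-2e^{-x}$,
\[
\sup_u\mu_u^2\le c_*d+4x+2\sqrt{dx}\le(\sqrt{c_*d}+2\sqrt x)^2 .
\]
The conditional covariance of $Z_u$ is at most $\frac4{27}I$. By Gaussian concentration,
\[
P(\|Z_u\|>\mu_u+\sqrt{8x/27})\le e^{-x}.
\]
We use this at the $d^2$ points $u_j=j/d^2$, $0\le j<d^2$.

For $u\in[u_j,u_{j+1}]$ we have $\|Z_u-Z_{u_j}\|\le\|M_u-M_{u_j}\|+\|M_1\|/d$. A continuous martingale $N$ with $N_0=0$ and $\tr\langle N\rangle\le\delta$ satisfies
\[
P(\sup\|N\|>\sqrt{2\delta x})\le2e^{-x},
\]
because $\cosh(t\|N\|)e^{-t^2\tr\langle N\rangle/2}$ is a supermartingale; see Kallenberg and Sztencel (1991). Apply this on each interval with $\delta=1/d$, and to $M$ with $\delta=d$. All the oscillations are then at most $2\sqrt{2x/d}$, except with probability $(2d^2+2)e^{-x}$.

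Since $2+\sqrt{8/27}+2\sqrt2<6$ and $3d^2+4\le7d^2$, the first claim follows. If $V$ is non-random, then $Z_u\sim N(0,V_u(I-V_u))$, so that $P(\|Z_u\|>\frac12\sqrt d+\sqrt{x/2})\le e^{-x}$. The same grid argument gives the second claim.

\vskip 5pt
Let us prove (ii). Fix an integer $k$, and let $d>k$. At stage $j=1,\dots,k$, increase $V$ by $b/k$ times the projection onto the orthogonal complement of the earlier increments $\xi_1,\dots,\xi_{j-1}$ of $M$. The increments are mutually orthogonal, and
\[
V^{(k)}\xi_j=\frac{jb}k\,\xi_j,\qquad\|\xi_j\|^2\sim\frac bk\chi^2_{d-j+1}.
\]
Let $F$ be their span and $A$ the restriction of $V^{(k)}$ to $F$. On $F^\perp$ we have $V^{(k)}=bI$. Working in $F$, put
\[
m=M^{(k)},\quad w=(A+\lambda I)^{-1}m,\quad y=(I-A)w,\quad A'=I-\frac{yy^\top}{w^\top y}.
\]
The Cauchy--Schwarz inequality gives $A\preceq A'\preceq I$. (This is Krein's largest extension below $I$ of the restriction of $A$ to the line through $w$.) At stage $k+1$, raise $A$ to $A'$ and leave $F^\perp$ untouched. At stage $k+2$, raise $V$ to $I$.

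Consider $Z$ at the end of stage $k+1$, and let $d\to\infty$. Its component in $F^\perp$ has squared norm distributed as $b^2(1-b)\chi^2_{d-k}$. Its component in $F$ is $(I-A')m+O_P(1)$, since $\dim F=k$. Using $\|y\|^2=(1+\lambda)w^\top y-y^\top m$, we get
\[
\|(I-A')m\|^2=\frac{(y^\top m)^2\{(1+\lambda)w^\top y-y^\top m\}}{(w^\top y)^2}.
\]
By the law of large numbers, $y^\top m/d$ and $w^\top y/d$ converge in probability to the Riemann sums of $J_1$ and $J_2$ with mesh $b/k$. So $\|Z\|^2/d$ converges in probability to a constant. As $k\to\infty$, this constant tends to
\[
\frac{J_1^2\{(1+\lambda)J_2-J_1\}}{J_2^2}+b^2(1-b),
\]
which equals $c_*$ by (\ref{saddle}). Taking $k$ large proves (ii). The last assertion follows from (ii) and from (i) with $x=\log(7d^2/\alpha)$. \qed

\section{Example: Regression with an adaptive design}

Recall the regression model of Section 1.3, and take $\widehat J_n=J$. Here no approximation in $n$ is needed.

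\begin{corollary}
Let $\pi_d^{\rm reg}(x)$ be the supremum of $P({\cal T}_n>x)$ over all $n$, all constant $\theta$ and all designs with non-random $J$. Then $\pi_d^{\rm reg}\le\bar\pi_d$, and
\[
\lim_{x\to\infty}\frac{\pi^{\rm reg}_d(x)}{\pi_d(x)}=\kappa^{(d-1)/2}.
\]
For every $\alpha\in(0,1)$, the smallest $x$ with $\pi_d^{\rm reg}(x)\le\alpha$ is $(c_*+o(1))d$ as $d\to\infty$.
\end{corollary}

{\it Proof.} On an extension of the probability space, write $\varepsilon_k=\sqrt n(W_{k/n}-W_{(k-1)/n})$ for a Brownian motion $W$. Then
\[
M_u=\sqrt n\,J^{-1/2}\int_0^uz_{\lceil nt\rceil}\,dW_t
\]
belongs to ${\cal M}_d$, and $J^{-1/2}\dot{\mathbb L}_n(k/n,\widehat\theta_n)=Z_{k/n}$. So ${\cal T}_n\le{\cal T}$, which gives the upper bounds.

Conversely, take a staged martingale and let $\theta=0$, so that the errors are observed. At stage $j$, use the $d$ columns of $N^{-1/2}(V^{(j)}-V^{(j-1)})^{1/2}$ as covariates, cyclically $N$ times. Then $J=I$. At the ends of the cycles, the score and the information have the same joint law as $(M,V)$ on a grid whose mesh tends to zero as $N\to\infty$. Hence $\pi_d^{\rm reg}(x)\ge P({\cal T}>x)$ for every staged martingale. The lower bounds in Theorems \ref{fixed} and \ref{large} were proved with staged martingales, so they apply. \qed

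\section*{References}
\begin{description}
\item Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. {\em Adv. Neural Inf. Process. Syst.} 24.
\item Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\item Gruet, J.-C. and Shi, Z. (1996). The occupation time of Brownian motion in a ball. {\em J. Theoret. Probab.} 9, 429--445.
\item Hansen, B.E. (2000). Testing for structural change in conditional models. {\em J. Econometrics} 97, 93--115.
\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. In {\em Change-point Problems}, IMS Lecture Notes 23, 157--169.
\item Jacod, J. (1985). Grossissement initial, hypoth\`ese (H$'$), et th\'eor\`eme de Girsanov. {\em Lecture Notes in Math.} 1118, 15--35.
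\item Kallenberg, O. and Sztencel, R. (1991). Some dimension-free features of vector-valued martingales. {\em Probab. Theory Related Fields} 88, 215--247.
\item Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M.J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\item Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.\ Mises tests. {\em Ann. Math. Statist.} 30, 420--447.
\item Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\em Ann. Statist.} 10, 154--166.
\item Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. {\em Proc. Mach. Learn. Res.} 195, 2095--2113.
\item Lin, D.Y., Wei, L.J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. {\em Biometrika} 80, 557--572.
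\item Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.
\item Pitman, J. and Yor, M. (1999). The law of the maximum of a Bessel bridge. {\em Electron. J. Probab.} 4, no.\ 15.
\item Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. {\em Ann. Math. Statist.} 41, 1410--1429.
\item Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. {\em Bernoulli} 6, 191--213.
\end{description}

\end{document}
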